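# How Many Components Does Model-Free Distributed Screening Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Componentwise debiasing screens features by averaging unbiased estimates of a few parameters over data segments and then combining the averages. Suppose that every segment has $n$ observations and evaluates the same kernels. We ask how many parameters are needed to determine, for every distribution, which real-valued features are marginally dependent on the response. For one feature we find the exact number for all $n$. It is infinite for $n=1$. For $n=2$ it is $K+1$ if the response has $K$ classes, and infinite if the response is real-valued. For $n=3$ it is two for a binary response and three otherwise, and for $n\ge4$ it is one. For $p$ features, with kernels allowed to mix features, it is $(K+1)p$ for $n=2$ and $p$ for $n\ge 4$. For $n=3$ mixing can help: the number is $\min\{2p,\lceil 3p/2\rceil+1\}$ for a binary response, but $2p+1$ for a real-valued one. For $n=3$, $p\ge2$ and $3\le K<\infty$ we obtain only bounds. The lower bounds allow arbitrary integrable kernels and combining functions. The exact counts also give the smallest message alphabet for consistent selection under a common encoding rule.

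*Key words:* Feature screening; Componentwise debiasing; Degree of a U-statistic; Independence; Lower bounds.

## 1 Introduction

Feature screening ranks many features by their marginal association with a response and discards the weak ones. Fan and Lv (2008) used Pearson correlation for this purpose. Later procedures used measures that vanish only under independence, so that no form of marginal dependence is missed. For example, Li, Zhong and Zhu (2012) used the distance correlation of Székely, Rizzo and Bakirov (2007), and Cui, Li and Zhong (2015) proposed a measure for categorical responses.

For data stored in many segments, Li, Li, Xia and Xu (2019) introduced aggregated correlation screening (ACS). They write a measure as a function of component parameters, estimate each component by a U-statistic on every segment, and combine the averaged estimates. Their guarantee holds once the segment size reaches the largest kernel degree. The decomposition is not unique, and its choice matters. The usual unbiased estimator of squared distance covariance has degree four, whereas their eight components for distance correlation have degree at most three. Could a better decomposition, of this or any other measure that characterizes independence, work on segments of two observations? How many components must a segment send?

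The closest earlier results restrict either the kernels or the number of parameters. Among rank statistics, degree four characterizes independence (Bergsma and Dassios, 2014), while three-point patterns do not (Král' and Pikhurko, 2013). Kurečka (2022) and Crudele, Dukes and Noel (2024) bound the number of patterns required. McCormack (2025) studies the least degree of one polynomial that separates a multinomial hypothesis from its alternative. Kong (2026) finds the least degree of one dependence measure obeying a data processing inequality. Casalaina-Martin et al. (2017) introduced the trade-off between observations and reported numbers in property elicitation. To our knowledge, the trade-off has not been determined for independence with several unrestricted kernels.

In this paper we determine it for one feature. We also determine it for any number of features, except for triples with $3\le K<\infty$ response classes. Pairs never suffice for a real-valued response, and they require exactly $K+1$ components per feature for $K$ classes. With triples, sharing components among many features lowers the cost per feature for every finite $K$, but not for a real-valued response. The lower bounds rest on a reduction of arbitrary kernels of degree at most three to linear measurements of positive semidefinite matrices.

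Section 2 sets up the problem and constructs the schemes. Section 3 states their properties and the lower bounds. Section 4 evaluates the counts in an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Component schemes

Let $Z=(Y,X_1,\ldots,X_p)$ have law $P$, with real-valued features $X_j$. The response takes values in $\{1,\ldots,K\}$ for some $K\ge2$, or in $\mathbb R$, in which case we write $K=\infty$. The target is
$$\mathcal M(P)=\{j: X_j\text{ and }Y\text{ are dependent}\}.$$
We observe $N=mn$ independent copies of $Z$, divided into $m$ segments of size $n$.

A *scheme* of degree $n$ and size $S$ is a measurable kernel $h(Z_1,\ldots,Z_n)\in\mathbb R^S$. Its components are the coordinates of
$$\Theta(P)=E_P\,h(Z_1,\ldots,Z_n).$$
The kernel may ignore some arguments and may involve all features. A local U-statistic is itself such a kernel. Each segment evaluates $h$, and the results are averaged to give $\bar U$. For a measure $\omega_j=g_j(\Theta)$, ACS retains
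$$\widetilde{\mathcal M}=\{j:g_j(\bar U)\ge\gamma\}.$$

We call a scheme *identifying* if $\Theta(P)=\Theta(P')$ implies $\mathcal M(P)=\mathcal M(P')$. This is necessary whenever each $\omega_j$ is to vanish exactly under independence, whatever the functions $g_j$. Let $S_n(p,K)$ be the smallest size of a bounded scheme of degree $n$ that is identifying over all laws. It is infinite if there is no such scheme.

### 2.2 Examples

Put $\kappa(x,x')=(1+e^{-|x-x'|})/2$. Since $e^{-|x|}$ is the Fourier transform of a positive density,
$$\langle\sigma,\sigma'\rangle=\iint\kappa\,d\sigma\,d\sigma'$$
is an inner product on finite signed measures. The kernel $\kappa(x,x')\kappa(y,y')$ likewise gives an inner product on measures in the plane. Let $F_j$ be the law of $X_j$. For finite $K$, let $\pi_k=P(Y=k)$ and $F_{jk}=P(X_j\in\cdot\,,Y=k)$. Primes on variables denote independent copies of $Z$.

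**1. Pairs, finite $K$.** Take
$$\omega_j=\sum_{k=1}^K\|F_{jk}\|-\|F_j\|.$$
The $K+1$ components are $\|F_{jk}\|^2=E\{\kappa(X_j,X_j')I(Y=Y'=k)\}$ and $\|F_j\|^2=E\kappa(X_j,X_j')$.

**2. Triples, $K=2$.** Take $\omega_j=|\theta_{j1}|+|\theta_{j2}|$, where
$$\theta_{j1}=\langle F_{j1}-\pi_1F_j,F_{j1}\rangle,\qquad \theta_{j2}=\langle F_{j1}-\pi_1F_j,F_j\rangle.$$
These have degree three, because the inner products of the $F$'s have degree two and $\pi_1$ has degree one.

**3. Triples, any $K$.** The Hilbert–Schmidt independence criterion (Gretton et al., 2005) is $\omega_j=\theta_{j1}+\theta_0\theta_{j2}$, where
$$\theta_{j1}=E[\kappa(X_j,X_j')\{\kappa(Y,Y')-2\kappa(Y,Y'')\}],\quad \theta_{j2}=E\kappa(X_j,X'_j),\quad\theta_0=E\kappa(Y,Y').$$
This regroups the standard expansion, which also underlies the distance correlation components of Li et al. (2019). The size is $2p+1$.

**4. Quadruples, any $K$.** The criterion in Example 3 is a single parameter of degree four. The size is $p$.

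### 2.3 Extension: pooling features

For finite $K$, let $\pi=(\pi_1,\ldots,\pi_{K-1})$ and consider
$$\omega_j=\sum_{l<K}\|F_{jl}-\pi_lF_j\|^2=A_j-2\sum_{l<K}\pi_lB_{jl}+|\pi|^2C_j.\tag{2.1}$$
Here $A_j=\sum_{l<K}\|F_{jl}\|^2$, $B_{jl}=\langle F_{jl},F_j\rangle$ and $C_j=\|F_j\|^2$ have degree two. The last term of (2.1) has degree four, which suggests that triples must send a separate component for each $C_j$.

This is not so. For $K=2$, drop the index $l$ and define
$$\theta_1=A_1-2\pi B_1-\pi A_2,\qquad\theta_2=A_2+\pi C_1,\qquad\theta_3=C_1+2B_2-\pi C_2.$$
These have degree three, and
$$\omega_1=\theta_1+\pi\theta_2,\qquad\omega_2=\theta_2-\pi\theta_3.$$
Once $\pi$ is sent, three components therefore serve two features. The construction extends to all finite $K$.

**Proposition 1.** *Let $K<\infty$ and $r=2^{K-2}$. There is a bounded scheme of degree three and size*
$$2p-r\lfloor p/(Kr)\rfloor+K-1$$
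*such that every measure (2.1) is a polynomial in its components.*

## 3 Theoretical Analysis

We first verify that these schemes can be used for screening.

**Proposition 2.** *Consider any scheme in Section 2, with $n$ equal to its degree.*

*(i) For every law, $\omega_j\ge0$, with equality if and only if $X_j$ and $Y$ are independent.*

*(ii) Suppose that $\min_{j\in\mathcal M}\omega_j\ge2cN^{-\tau}$ with $c>0$ and $0<\tau<1/2$, and let $\gamma=cN^{-\tau}$. In Example 1 suppose also that $\min_k\pi_k\ge\pi_*>0$. Then*
$$P(\widetilde{\mathcal M}=\mathcal M)\ge1-2S\exp(-\eta c^2N^{1-2\tau}),$$
*where $\eta>0$ depends only on $K$ and, in Example 1, on $\pi_*$.*

Part (ii) is a concentration statement of the kind proved by Li et al. (2019). Our main results concern how far the sizes can be reduced.

Let $\mu_i=N(i,1)$. Let $\nu_k$ be the point mass at $k$ if $K<\infty$, and $N(k,1)$ if $K=\infty$. Let $\mathcal P_0$ consist of the finite mixtures of the laws $\nu_k\otimes\mu_{i_1}\otimes\cdots\otimes\mu_{i_p}$. Every lower bound in Theorems 1 and 2 is proved for all schemes that satisfy the following conditions.

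**C1.** The kernel $h$ is integrable under $P^{\otimes n}$ for each $P\in\mathcal P_0$.

**C2.** If $P,P'\in\mathcal P_0$ and $\Theta(P)=\Theta(P')$, then $\mathcal M(P)=\mathcal M(P')$.

Condition C1 admits unbounded kernels such as those of distance correlation. Condition C2 asks for identification only among laws with smooth, light-tailed features.

**Theorem 1.** *For one feature, the values of $S_n(1,K)$ are as follows.*

| Response | $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| $K=2$ | $\infty$ | $3$ | $2$ | $1$ |
| $3\le K<\infty$ | $\infty$ | $K+1$ | $3$ | $1$ |
| $K=\infty$ | $\infty$ | $\infty$ | $3$ | $1$ |

Thus no measure that characterizes the independence of two real variables is a function of finitely many parameters of degree two. The segment size three used for distance correlation in ACS is the smallest possible. The next theorem allows components to mix features.

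**Theorem 2.** *For every $p\ge1$:*

*(a) $S_1(p,K)=\infty$, $S_2(p,K)=(K+1)p$, and $S_n(p,K)=p$ for $n\ge4$.*

*(b) $S_3(p,2)=\min\{2p,\lceil3p/2\rceil+1\}$ and $S_3(p,\infty)=2p+1$.*

*(c) For $3\le K<\infty$ and $r=2^{K-2}$,*
$$S_3(p,2)\le S_3(p,K)\le\min\{2p+1,\ 2p-r\lfloor p/(Kr)\rfloor+K-1\}.$$

Pooling saves nothing with pairs or quadruples. With triples and $p\to\infty$, the cost per feature tends to $3/2$ for a binary response. It is asymptotically at most $2-1/K$ for $K$ classes, and it tends to $2$ for a real-valued response.

The counts also limit procedures that do not average. Suppose that each segment sends one of $J<\infty$ symbols. All segments use the same rule, and any randomization is independent across segments. A selector estimates $\mathcal M$ from the $m$ symbols.

**Theorem 3.** *Fix $n$, $p$ and $K$.*

*(i) If $J\le S_n(p,K)$, then for every rule there are two laws with different sets $\mathcal M$ and the same distribution of messages. For every $m$, any selector errs with probability at least $1/2$ under one of them.*

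*(ii) If a scheme of Section 2 has degree at most $n$ and size $S<J$, then some rule and selector recover $\mathcal M(P)$ with probability tending to one as $m\to\infty$, for every fixed $P$.*

Whenever Theorems 1 and 2 give a finite exact value, the smallest alphabet therefore has $S_n(p,K)+1$ symbols. For two real variables, two bits from each triple give a consistent test of independence, and three symbols do not. No fixed number of bits from each pair is enough.

## 4 Numerical Illustration

The table evaluates Theorem 2 at $p=1200$. Its entries come from the formulas, and no simulation is involved.

| Response | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Binary | 3600 | 1801 | 1200 |
| Three classes | 4800 | between 1801 and 2002 | 1200 |
| Real-valued | impossible | 2401 | 1200 |

The distance correlation scheme of Li et al. (2019) has five components per feature and three that involve only the response. It sends 6003 numbers from each segment. This comparison concerns identification only, and the measures need not have the same power in finite samples.

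## 5 Concluding Remarks

We have found the exact trade-off between segment size and number of components, apart from the range in Theorem 2(c) with $p\ge2$. We do not claim that either bound in that range is sharp.

Two assumptions deserve comment. First, all segments evaluate the same kernel. A fixed finite collection of kernels amounts to one larger scheme, but a collection that grows with $m$ is outside our lower bounds.

Second, we have not restricted $|\mathcal M|$. If $|\mathcal M|\le d<p$ is known, the lower bounds persist with $d$ in place of $p$, since the other features can be independent noise. For $n=3$ this order is attained. Multiply the vectors $(\theta_{j1})_j$ and $(\theta_{j2})_j$ of Example 3 by a $2d\times p$ Vandermonde matrix with distinct nodes. Together with $\theta_0$, the resulting $4d+1$ components determine the $d$-sparse vector $(\omega_j)_j$.

## Appendix

**Proof of Proposition 1.** There are real $r\times r$ matrices $\Gamma_1,\ldots,\Gamma_{K-1}$ with $\Gamma_k\Gamma_l+\Gamma_l\Gamma_k=2\delta_{kl}I$. To obtain these Clifford matrices, start from the scalar $1$ and repeatedly replace a family $\{\Gamma_l\}$ by
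$$\Gamma_l\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{and}\quad I\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The matrix $\Gamma(\pi)=\sum_l\pi_l\Gamma_l$ satisfies $\Gamma(\pi)^2=|\pi|^2I$.

Divide a block of $Kr$ features into groups $0,\ldots,K-1$ of size $r$. In this proof, $\omega_k,A_k,B_{kl},C_k\in\mathbb R^r$ collect the quantities in (2.1) for group $k$. Sums run from $1$ to $K-1$ unless indicated. Put $R_1=I$ and $R_k=\Gamma_k$ for $k\ge2$. Consider the following equations for $\zeta_1,\ldots,\zeta_{K-1}\in\mathbb R^r$:
$$\sum_kR_k\Gamma_l\zeta_k=-\Gamma_lC_0-2\sum_kR_kB_{kl},\qquad l=1,\ldots,K-1.\tag{A.1}$$
With $\sigma=\sum_{k\ge2}\Gamma_k\zeta_k$, the left side is $\Gamma_1(\zeta_1-\sigma)$ for $l=1$, and $\Gamma_l(\zeta_1-\sigma)+2\zeta_l$ for $l\ge2$. These all vanish only at $\zeta=0$. Hence (A.1) has a unique solution, which is a fixed linear function of parameters of degree two.

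For $k\ge1$ define the following parameters of degree three:
$$\xi_k=\Gamma(\pi)C_k+\zeta_k,\qquad\theta_k=A_k-2\sum_l\pi_lB_{kl}-\Gamma(\pi)\zeta_k.$$
Then $\omega_k=\theta_k+\Gamma(\pi)\xi_k$. Moreover, (A.1) gives $\sum_kR_k\theta_k=\sum_kR_kA_k+\Gamma(\pi)C_0$. Therefore
$$\omega_0=\theta_0+\Gamma(\pi)\sum_kR_k\theta_k,\qquad\text{where}\quad\theta_0=A_0-2\sum_l\pi_lB_{0l}-\Gamma(\pi)\sum_kR_kA_k.$$
The block uses $(2K-1)r$ components. Form $\lfloor p/(Kr)\rfloor$ such blocks. For each remaining feature send $A_j-2\sum_l\pi_lB_{jl}$ and $C_j$. Finally, send $\pi$. □

**Proof of Proposition 2.** In Example 1, the triangle inequality gives $\omega_j\ge0$. Equality holds exactly when every $F_{jk}$ is a nonnegative multiple of $F_j$, which is independence. In Example 2, both components vanish under independence, and $\theta_{j1}-\pi_1\theta_{j2}=\|F_{j1}-\pi_1F_j\|^2$ gives the converse. In Examples 3 and 4, $\omega_j$ is the squared distance between the joint law and the product of its marginals. The claim for (2.1) is immediate.

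The kernels are bounded by constants depending only on $K$. In each case
$$|g_j(\bar U)-\omega_j|\le C\|\bar U-\Theta\|_\infty,$$
with $C$ depending only on $K$ and $\pi_*$. For Example 1 this follows from $|\sqrt u-\sqrt\theta|\le|u-\theta|/\sqrt\theta$ and $\theta\ge\pi_*^2/2$. Apply Hoeffding's inequality to each of the $S$ averages, using $m\ge N/4$. With the stated probability, all errors $|g_j(\bar U)-\omega_j|$ are below $cN^{-\tau}$, and then $\widetilde{\mathcal M}=\mathcal M$. □

The lower bounds require six lemmas. The first combines the induction of Birch (1957) for odd forms with the use of Tverberg's theorem by Knill, Laflamme and Viola (2000, Theorems 3 and 4).

**Lemma 1.** *Given $r$ and $b$, the following holds on every real vector space $V$ of sufficiently large finite dimension. For any $b$ forms on $V$, each linear, bilinear or trilinear, there are linearly independent $u_1,\ldots,u_r$ such that the linear and trilinear forms vanish on their span, and each bilinear form $\beta$ satisfies $\beta(u_i,u_l)=c_\beta\delta_{il}$ for some $c_\beta$.*

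**Proof.** We first show by induction that the linear and trilinear forms vanish on a subspace of dimension $t$ whenever $\dim V\ge a_t$, for some $a_t$ depending only on $t$ and $b$. Start with $a_0=0$. Choose a subspace $V'$ of dimension $a_{t-1}+3b$ and a complement $V''$.

Ask for $v\in V''$ at which all linear forms vanish, and such that every trilinear form vanishes both at $(v,v,v)$ and whenever one argument is $v$ and the other two lie in $V'$. These are at most $b\{1+3(\dim V')^2\}$ equations, each odd in $v$. The Borsuk–Ulam theorem gives a nonzero solution when $\dim V''$ exceeds this number. Setting two arguments of a trilinear form equal to $v$ gives at most $3b$ linear forms on $V'$. Apply the induction hypothesis in their common kernel and adjoin $v$.

Inside a large subspace of this kind, choose linearly independent $v_1,\ldots,v_t$, where now $t=(r-1)(b+1)+1$, such that $\beta(v_i,v_l)=0$ for all $\beta$ and $i\ne l$. They can be chosen successively, since each must satisfy at most $2bt$ linear conditions.

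Tverberg's (1966) theorem states that any $t$ points in $\mathbb R^b$ can be partitioned into $r$ groups whose convex hulls share a point. Apply it to the points $(\beta(v_i,v_i))_\beta$. If $I_l$ are the groups and $s_i$ the convex weights representing the common point, take $u_l=\sum_{i\in I_l}\sqrt{s_i}\,v_i$. □

Let $\mathbb S_L$ denote the symmetric $L\times L$ matrices, with the trace inner product. A *reduced model* of order $L\ge2$ and size $S$ is a map
$$\Phi(q,G)=f(q)+\sum_{j=1}^pM_j(q)G_j\in\mathbb R^S.$$
Here $f$ is polynomial, and $M_j(q):\mathbb S_L\to\mathbb R^S$ is a linear map that depends linearly on $q\in\mathbb R^L$. In the domain of $\Phi$, the vector $q$ ranges over a nonempty relatively open subset $O$ of an affine hyperplane $H$ with $0\notin H$. The $G_j$ range over the positive semidefinite matrices with trace below some $\delta>0$. We call $j$ *null* at $(q,G)$ if $G_j\in\mathbb Rqq^T$, and we require:

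**(I)** Two points of the domain with the same value of $\Phi$ have the same null indices.

Write $H_0$ for the linear hyperplane parallel to $H$. A homogeneous polynomial that vanishes on $O$ vanishes identically, a fact we use without further comment.

**Lemma 2.** *A scheme of degree $n\le3$ and size $S$ that satisfies C1 and C2 yields a reduced model of size $S$ and of any finite order $L$ with $2\le L\le K$. If $n=2$, the $M_j$ are constant on $O$. If $n=1$, they are zero.*

**Proof.** Regard $h$ as a kernel with three arguments. By C1, integration and symmetrization give a symmetric trilinear map $\mathcal B$ on the linear span of $\mathcal P_0$, with $\Theta(P)=\mathcal B(P,P,P)$.

Identify $x\in\mathbb R^L$ with $\sum_kx_k\nu_k$. Let $\mu$ be the average of $\mu_1,\ldots,\mu_a$. Let $V$ be the $(a-1)$-dimensional space of their linear combinations with total mass zero. For $u\in V$, let $u^{[j]}$ be the product measure on $\mathbb R^p$ with $u$ in position $j$ and $\mu$ elsewhere.

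In a coordinate of $\mathcal B$, insert measures $\nu_k\otimes u^{[j]}$ in one, two or three arguments, and measures $\nu_k\otimes\mu^{\otimes p}$ in the others. Choose $k\le L$, $j$ and $u$ separately for each argument. As functions of the $u$'s, this gives at most $3SL^3p^3$ multilinear forms on $V$. That bound does not involve $a$. For large $a$, Lemma 1 therefore supplies $pL$ vectors, which we label $u_{ji}$ for $j\le p$ and $i\le L$.

For $w_{ji}\in\mathbb R^L$, put
$$P_{q,w}=q\otimes\mu^{\otimes p}+\sum_{j,i}w_{ji}\otimes u_{ji}^{[j]},\qquad G_j=\sum_iw_{ji}w_{ji}^T.$$
Take $H=\{q:\sum_kq_k=1\}$, and let $O$ be a small neighborhood of the uniform vector. For $q\in O$ and small $w$, all mixture weights are positive and sum to one, so $P_{q,w}\in\mathcal P_0$. Every positive semidefinite $G_j$ of small trace arises from such a $w$.

Expand $\mathcal B(P_{q,w},P_{q,w},P_{q,w})$. By Lemma 1, the terms that are linear or cubic in the $u$'s vanish, as do those containing two different $u$'s. What remains is $\Phi(q,G)$, with $f(q)=\Theta(P_{q,0})$ and
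$$M_j(q)(xx^T)=3\,\mathcal B\big(x\otimes u_{j1}^{[j]},\ x\otimes u_{j1}^{[j]},\ q\otimes\mu^{\otimes p}\big).$$
The $u$'s have mass zero. Hence this expression is constant on $O$ if $n=2$, and zero if $n=1$.

The law of $(Y,X_j)$ is $q\otimes\mu+\sum_iw_{ji}\otimes u_{ji}$. The measures $\mu,u_{j1},\ldots,u_{jL}$ are linearly independent, and so are the $\nu_k$. This law is therefore a product exactly when every $w_{ji}$ is a multiple of $q$, that is, when $j$ is null. Now C2 gives (I). □

In a reduced model, write $M(q)=(M_1(q),\ldots,M_p(q))$, and let $M_{-j}(q)$ omit the $j$th block. After shrinking $O$, we may assume that it is convex and that all these maps have constant rank on it. Let $\Lambda_j(q)\subseteq\mathbb R^S$ be the orthogonal complement of the range of $M_{-j}(q)$. Identifying linear functionals on $\mathbb S_L$ with symmetric matrices, define
$$\mathcal V_j(q)=\{\lambda^TM_j(q):\lambda\in\Lambda_j(q)\}\subseteq\mathbb S_L.$$
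Its dimension is $\operatorname{rank}M(q)-\operatorname{rank}M_{-j}(q)$, which is constant on $O$. The row space $\mathcal R(q)$ of $M(q)$ contains $\mathcal V_1(q)\times\cdots\times\mathcal V_p(q)$. Hence
$$\sum_j\dim\mathcal V_j(q)\le\operatorname{rank}M(q)\le S.\tag{A.2}$$

**Lemma 3.** *In a reduced model the following hold for every $j$, with $q\in O$ in (i) and (ii).*

*(i) If $G$ is positive semidefinite and $G-qq^T\perp\mathcal V_j(q)$, then $G\in\mathbb Rqq^T$.*

*(ii) The space $\mathcal V_j(q)$ contains a nonzero matrix $\Pi$ with $\Pi q=0$.*

*(iii) If $A(q)\in\mathbb S_L$ is linear in $q$ and $A(q)q=0$ on $O$, then $A\equiv0$.*

*(iv) No fixed $\lambda$ satisfies $\mathcal V_j(q)=\mathbb R\,\lambda^TM_j(q)$ for all $q\in O$.*

**Proof.** (i) The vector $M_j(q)(G-qq^T)$ is orthogonal to $\Lambda_j(q)$. It therefore equals $\sum_{l\ne j}M_l(q)(D_l^+-D_l^-)$ for some positive semidefinite $D_l^\pm$. For small $\epsilon>0$, the tuples $\epsilon(G,(D_l^-)_{l\ne j})$ and $\epsilon(qq^T,(D_l^+)_{l\ne j})$ lie in the domain and give the same value of $\Phi$ at $q$. Apply (I).

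(ii) By (i), the affine space $qq^T+\mathcal V_j(q)^\perp$ misses the open cone of positive definite matrices. Separation gives a nonzero positive semidefinite $\Pi\in\mathcal V_j(q)$ with $q^T\Pi q\le0$. Thus $\Pi q=0$.

(iii) The form $T(x,y,z)=x^TA(z)y$ is symmetric in $(x,y)$ and, by polarization, skew in $(y,z)$. Three exchanges of each kind, performed alternately, restore the order of the arguments and reverse the sign. Hence $T=0$.

(iv) Otherwise (ii) and (iii) give $\lambda^TM_j\equiv0$, which contradicts (ii). □

**Lemma 4.** *If the $M_j$ are constant on $O$, then $S\ge(L+1)p$.*

**Proof.** The space $\mathcal V_j$ does not depend on $q$. Let $\Pi_1,\ldots,\Pi_t$ be a basis, where $t\ge1$ by Lemma 3(ii). On the open cone $\{sq:s>0,\ q\in O\}$, define $\Psi(x)=(x^T\Pi_ix)_{i\le t}$.

If $\Psi(x')=\Psi(x)\ne0$, Lemma 3(i) and scaling give $x'x'^T=cxx^T$. Then $c=1$, and $x'=x$ because the cone contains no opposite vectors. Thus $\Psi$ is injective on a nonempty open set. By the constant rank theorem, its Jacobian has rank $L$ at some $x$.

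At that point, $\Pi_1x,\ldots,\Pi_tx$ span $\mathbb R^L$. They are linearly dependent by Lemma 3(ii). Hence $t\ge L+1$, and (A.2) completes the proof. □

The next two lemmas use the implicit function theorem to perturb a null point while keeping $\Phi$ fixed. Kurečka (2022) uses the same device for permutation patterns.

**Lemma 5.** *A reduced model of order two has $S\ge\min\{2p,\lceil3p/2\rceil+1\}$.*

**Proof.** Let $\rho$ be the rank of $M(q)$. For $q=(q_1,q_2)^T$, put $q^\perp=(-q_2,q_1)^T$. By Lemma 3(ii), every $\mathcal V_j(q)$ contains $q^\perp(q^\perp)^T$.

Take distinct $q',q''\in O$, with midpoint $q$. Linearity gives $\mathcal R(q)\subseteq\mathcal R(q')+\mathcal R(q'')$. The three points are pairwise nonparallel, so their three matrices $q^\perp(q^\perp)^T$ span $\mathbb S_2$. It follows that $\mathcal R(q')+\mathcal R(q'')=\mathbb S_2^p$, and so $2\rho\ge3p$. This proves the lemma if $S>\rho$.

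Suppose that $S=\rho$. By (A.2), it suffices to rule out $\dim\mathcal V_j=1$. In that case $\Lambda_j(q)$ is a line. Fix $q$, and let $\lambda$ span this line.

Consider a point of the domain with $G_j=0$ and all other $G_l$ positive definite. The derivative of $\Phi$ in these other matrices has range $\lambda^\perp$. If its derivative in $(q,(G_l)_{l\ne j})$ were onto, we could replace $G_j$ by $\epsilon I$ and adjust those variables to keep $\Phi$ fixed. That contradicts (I). Consequently,
$$\lambda^T\Big\{\partial_zf(q)+\sum_{l\ne j}M_l(z)G_l\Big\}=0\qquad\text{for all }z\in H_0.$$
The $G_l$ range over an open set, so $\lambda^TM_l(z)=0$ for $l\ne j$ and $z\in H_0$. The same holds for $z=q$, and hence for every $z$. Thus $\lambda$ spans $\Lambda_j(q')$ for all $q'\in O$, contrary to Lemma 3(iv). □

**Lemma 6.** *A reduced model of order three with $p=1$ has $S\ge3$.*

**Proof.** Suppose not. After adding zero components if necessary, $S=2$. Write
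$$\Phi_i(q,G)=f_i(q)+\operatorname{tr}\{A_i(q)G\},\qquad v_i(q)=A_i(q)q,\qquad i=1,2.$$
For small $t\ne0$, the Jacobian of $(q,x)\mapsto\Phi(q,xx^T)$ at $(q,tq)$ has rank at most one. Otherwise we could add $\epsilon I$ to $xx^T$ and adjust $(q,x)$ to keep $\Phi$ fixed, contrary to (I). The columns of this Jacobian are
$$\big(2t\,y^Tv_i(q)\big)_{i=1,2}\quad(y\in\mathbb R^3),\qquad\big(\partial_zf_i(q)+t^2q^TA_i(z)q\big)_{i=1,2}\quad(z\in H_0).\tag{A.3}$$

In particular, $v_1(q)$ and $v_2(q)$ are linearly dependent for all $q$. They are not both identically zero, by Lemma 3(ii) and (iii). Unique factorization therefore gives
$$v_i=\ell_iv,\qquad i=1,2.$$
Here $\ell_1,\ell_2$ are coprime homogeneous polynomials of a common degree $e\le2$, and $v$ is a nonzero homogeneous vector polynomial of degree $2-e$.

If $e=0$, Lemma 3(iii) shows that $A_1$ and $A_2$ are proportional with a constant ratio. This contradicts Lemma 3(iv). Hence $e\ge1$, and $\ell_1/\ell_2$ is not constant.

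For $q$ in a dense subset of $O$, the first family in (A.3) spans the line through $(\ell_1(q),\ell_2(q))$. The second family must lie on that line for all small $t\neq0$. Comparing coefficients of $t^2$ gives
$$\ell_2(q)\,q^TA_1(z)q=\ell_1(q)\,q^TA_2(z)q\tag{A.4}$$
for $z\in H_0$. The identity also holds for $z=q$, so it holds for all $q$ and $z$.

Put $c_i(q)=q^TA_i(q)q=\ell_i(q)\,q^Tv(q)$. Since $\partial_zc_i=2z^Tv_i+q^TA_i(z)q$, equation (A.4) yields
$$0=\ell_2\,\partial_zc_1-\ell_1\,\partial_zc_2=(q^Tv)(\ell_2\,\partial_z\ell_1-\ell_1\,\partial_z\ell_2).$$
The last factor is not identically zero, so $q^Tv(q)\equiv0$. A nonzero constant vector cannot satisfy this. Thus $e=1$ and $v(q)=Dq$ with $D$ skew-symmetric.

Write $\ell_i(q)=b_i^Tq$. The symmetric matrix $b_i(Dq)^T+(Dq)b_i^T$ maps $q$ to $v_i(q)$, so it equals $A_i(q)$ by Lemma 3(iii). Choose a small nonzero $x\in\mathbb R^3$ orthogonal to $b_1$ and $b_2$, and choose $q\in O$ not parallel to $x$. Then $\Phi(q,xx^T)=\Phi(q,0)$, which contradicts (I). □

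**Proof of Theorems 1 and 2.** All upper bounds follow from Examples 1–4 and Propositions 1 and 2. For $K=2$, the size in Proposition 1 is $\lceil3p/2\rceil+1$. We prove the lower bounds under C1 and C2.

*Degrees one and two.* Lemma 2 and Lemma 3(ii) exclude $n=1$. For $n=2$, apply Lemmas 2 and 4 with $L=K$, or with arbitrarily large $L$ if $K=\infty$.

*Degree three.* Lemmas 2 and 5 give $S\ge\min\{2p,\lceil3p/2\rceil+1\}$ for every $K$. Lemmas 2 and 6 give $S\ge3$ when $p=1$ and $K\ge3$. It remains to show that $S\ge2p+1$ when $K=\infty$.

Take a reduced model of large order $L$, and fix $q^*\in O$. Consider the coordinates of the trilinear maps
$$(x,y,z)\mapsto M_j(z)(xy^T+yx^T)/2.$$
Fixing zero, one or two arguments at $q^*$ gives at most $7pS$ multilinear forms on $H_0$. This number does not depend on $L$, so Lemma 1 supplies two vectors $u_1,u_2\in H_0$.

Restrict $q$ and the ranges of the $G_j$ to the span of $q^*,u_1,u_2$, and use these three vectors as a basis. We obtain a reduced model of order three. For $q=(1,y)$ and $x=(x_0,\bar x)$, with $y,\bar x\in\mathbb R^2$, it satisfies
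$$M_j(q)(xx^T)=\alpha_j|\bar x|^2+2\beta_j\,x_0\,y^T\bar x+\chi_jx_0^2$$
for fixed vectors $\alpha_j,\beta_j,\chi_j\in\mathbb R^S$. Shrink $O$ so that $y\ne0$ on it. The three quadratic forms in $x$ are then linearly independent. Thus the range of $M_j(q)$ is the fixed space spanned by $\alpha_j,\beta_j,\chi_j$, and $\Lambda_j$ does not depend on $q$.

If $\dim\mathcal V_j=1$, any $\lambda\in\Lambda_j$ that is not orthogonal to this range contradicts Lemma 3(iv). Hence $\dim\mathcal V_j\ge2$ for all $j$, and $S\ge2p$.

Suppose that $S=2p$. Then (A.2) gives $\operatorname{rank}M(q)=S$ and $\dim\Lambda_1=2$. Let $Q$ be the orthogonal projection onto $\Lambda_1$. The map $Q\Phi$ depends only on $(q,G_1)$. We claim that it satisfies (I) near $(q^\circ,0)$, for any fixed $q^\circ\in O$.

Fix a small $\epsilon>0$. Take two points sufficiently near $(q^\circ,0)$ with the same value of $Q\Phi$, and complete both by $G_l=\epsilon I$ for $l\ge2$. Their values of $\Phi$ differ by a small vector in $\Lambda_1^\perp$. The map $M_{-1}(q)$ is onto $\Lambda_1^\perp$ and has a right inverse that is bounded near $q^\circ$. A small change in $G_2,\ldots,G_p$ at one point therefore removes the difference and keeps these matrices positive definite. Property (I) for $\Phi$ now proves the claim.

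Thus $Q\Phi$ is a reduced model of order three and size two with one feature. This contradicts Lemma 6.

*Degree at least four.* Put $\mu=(\mu_1+\mu_2)/2$ and $u=\mu_1-\mu_2$. For $t\in[0,\epsilon]^p$, with $\epsilon$ small, define
$$P_t=\tfrac12(\nu_1+\nu_2)\otimes\mu^{\otimes p}+\sum_jt_j(\nu_1-\nu_2)\otimes u^{[j]}\in\mathcal P_0.$$
Then $\mathcal M(P_t)=\{j:t_j>0\}$, and $\Theta(P_t)$ is polynomial in $t$. For $k=0,\ldots,p$, let $E_k$ be the set of values $\Theta(P_t)$ with $\mathcal M(P_t)=\{1,\ldots,k\}$.

The sets $E_k$ are nonempty and semialgebraic, and they are disjoint by C2. By continuity, $E_{k-1}\subseteq\overline{E_k}\setminus E_k$. Every nonempty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$ (Bochnak, Coste and Roy, 1998, Proposition 2.8.13). Hence $p\le\dim E_p\le S$. □

**Proof of Theorem 3.** (i) The conditional probabilities of the first $J-1$ symbols, given the segment, form a bounded scheme of size less than $S_n(p,K)$. It is not identifying. Two laws with different sets $\mathcal M$ therefore give the same symbol distribution, and hence the same distribution of all $m$ messages. A selector's probabilities of success under these laws sum to at most one.

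(ii) After shifting and rescaling the bounded kernel, assume that $h_i\ge0$ and $\sum_{i\le S}h_i\le1$. Send symbol $i$ with probability $h_i$, and symbol $0$ otherwise. The symbol frequencies estimate $\Theta$ with error $O_P(m^{-1/2})$. Each $g_j$ is locally Hölder continuous with exponent $1/2$, provided negative estimates are replaced by zero under square roots. Thus each $\omega_j$ is estimated with error $O_P(m^{-1/4})$. By Proposition 2(i), thresholding at $m^{-1/5}$ recovers $\mathcal M(P)$ with probability tending to one. □

## References

Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli*, 20, 1006–1028.

Birch, B. J. (1957). Homogeneous forms of odd degree in a large number of variables. *Mathematika*, 4, 102–105.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

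Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *Conference on Learning Theory*. arXiv:1706.01394.

Crudele, G., Dukes, P. and Noel, J. A. (2024). Six permutation patterns force quasirandomness. *Discrete Analysis*. arXiv:2303.04776.

Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *Journal of the American Statistical Association*, 110, 630–641.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Gretton, A., Bousquet, O., Smola, A. and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *Algorithmic Learning Theory*, 63–77.

Knill, E., Laflamme, R. and Viola, L. (2000). Theory of quantum error correction for general noise. *Physical Review Letters*, 84, 2525–2528.

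Kong, Y. (2026). Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

Král', D. and Pikhurko, O. (2013). Quasirandom permutations are characterized by 4-point densities. *Geometric and Functional Analysis*, 23, 570–579.

Kurečka, M. (2022). Lower bound on the size of a quasirandom forcing set of permutations. *Combinatorics, Probability and Computing*, 31, 304–319.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association*, 107, 1129–1139.

Li, X., Li, R., Xia, Z. and Xu, C. (2019). Distributed feature screening via componentwise debiasing. arXiv:1903.03810. Published in *Journal of Machine Learning Research*, 21 (2020).

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35, 2769–2794.

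Tverberg, H. (1966). A generalization of Radon's theorem. *Journal of the London Mathematical Society*, 41, 123–128.
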